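# Physics-Informed Policy Iteration at Every Discount: Mean-Square Error Bounds and a Sharp Threshold for Dimension Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2025) bound the $L^2$ error of physics-informed policy iteration by the $L^2$ training residual plus geometrically decaying terms. They assume a large discount rate, smooth dynamics and a Lipschitz greedy map. We prove such a bound for every positive discount and in every dimension, for bounded measurable drift and without convexity. It holds in $H^2$, allows inexact greedy steps, and covers the true reward of the computed policy. We also determine when the constant is independent of the dimension $d$. If $B$ bounds the drift-to-noise ratio and $\lambda$ is the discount, the worst-case ratio of limiting error to residual is bounded in $d$ for $\lambda>B^2/2$, grows polynomially for $\lambda=B^2/2$, and grows exponentially for $\lambda<B^2/2$. No fixed collocation distribution removes this growth. For an $L^q$ loss with $q\ge2$, the threshold is exactly $B^2/(2(q-1))$.

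## 1 Introduction

Physics-informed policy iteration (PINN-PI) solves a Hamilton–Jacobi–Bellman (HJB) equation by Howard's method, with each linear equation replaced by a least-squares fit. Training controls a mean-square residual, so one wants to know what that residual guarantees. The main theorem of Kim et al. (2025, Theorem 2) states that

$$\|\tilde v_n-V\|_2\le C(p+\kappa^n+\tilde\kappa^n).\tag{1}$$

Here $\tilde v_n$ is the $n$th network, $V$ is the value function, and $p$ bounds the residuals in $L^2(\mathbb R^d)$. The inequalities $\kappa,\tilde\kappa<1$ are hypotheses. They require the discount $\lambda$ to be large compared with the Lipschitz constant of the greedy map.

Two difficulties arise at small discounts. The energy form of the evaluation equation is no longer coercive. Sup-norm arguments are also unavailable, because for $d\ge4$ an $L^2$ residual gives no uniform bound on the error. We instead dominate the error by a possibly unbounded supersolution built from the residuals, and show that a Howard step contracts relative to every such supersolution.

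Let $B$ bound $|\sigma^{-1}b|$, where $b$ is the drift and $\sigma$ the noise matrix. The contributions are as follows.

- **Every discount.** A bound of the form (1) holds for all $\lambda>0$, with a rate that can be chosen to depend only on $\lambda/B^2$. It needs no smoothness, convexity or uniqueness of maximizers. It extends to $H^2$, to $L^q$ losses and to explicit collocation distributions (Theorems 1 and 2).
- **A sharp threshold.** The best constant in front of $p$ is bounded in $d$ if and only if $\lambda>B^2/2$. Below this threshold it is exponential in $d$, with a base that we determine up to an absolute factor (Theorem 3).
- **The leading constant.** If the greedy map is Lipschitz, the iteration term decays doubly exponentially. For $\lambda>B^2/2$ the residual term is then $p/(\lambda-B^2/2)+o(p)$, and no smaller coefficient works in all dimensions (Theorem 4).

## 2 Related Work

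**Exact policy iteration.** The method is due to Howard (1960), and Puterman & Brumelle (1979) analyzed it as a Newton iteration. On a finite horizon, Kerimkulov et al. (2020) prove exponential convergence and stability, and Gomes et al. (2026) prove global geometric and local quadratic convergence. The infinite-horizon rates of Ma et al. (2024) and Tran et al. (2025) concern entropy-regularized problems with a large discount. Wang & Zhou (2026) obtain algebraic rates with controlled diffusion and unbounded coefficients.

**Inexact and physics-informed iteration.** The closest results are (1) and the revised version of the same paper. The revision treats bounded training domains, but it uses $L^q$ residuals with $q>d$, imposes a feedback-contraction condition, and assumes geometric convergence of the exact iteration. Ito et al. (2021) prove superlinear $H^2$ convergence on bounded domains as the evaluation tolerances vanish; Theorem 4 uses the same two-norm idea. Yang & Kim (2026) propagate $L^2$ residuals through a finite-horizon finite-difference scheme. Jiao et al. (2026) propagate uniform residuals in finite-horizon regularized control. For a different class of HJB equations, Wang et al. (2022) showed that the $L^2$ loss can be unstable in high dimension.

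**Resolvent estimates and weighted contractions.** Linear solvability in $W^{2,q}(\mathbb R^d)$ at every discount is known (Krylov, 2008, Theorem 11.6.2), and Krylov (2012) quantifies the dependence on small discounts for $q\ge d$. For one linear equation and $q=2$, sufficiency of $\lambda>B^2/2$ is the elementary energy estimate. Weighted sup-norm contractions are classical in dynamic programming, and Munos (2003) derives mean-square bounds from componentwise ones. Our proofs also use two standard devices: Hölder's inequality for Girsanov densities, and a logarithmic transform to absorb a gradient term.

## 3 Infinite-Horizon Stochastic Optimal Control

Let $W$ be a $d$-dimensional Brownian motion and let $\lambda>0$. In the weak formulation, consider

$$dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t,\qquad V(x)=\sup_a\mathbb E_x\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,dt.$$

**Assumption 1.**

- (A1) The action set $A$ is a compact metric space. The functions $b,L$ are Borel in $x$ and continuous in $a$.
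- (A2) The matrix $\sigma$ is constant and invertible, and $|\sigma^{-1}b|\le B$ for some $B>0$.
- (A3) The function $\sup_a|L(x,a)|$ is bounded by a polynomial in $|x|$.

The substitution $x\mapsto\sigma^{-1}x$ multiplies all $L^q$ norms by the same factor, so **we take $\sigma=I$ from now on**. The HJB equation is

$$F[V]:=\lambda V-\tfrac12\Delta V-H(\cdot,\nabla V)=0,\qquad H(x,z):=\max_{a\in A}\{b(x,a)\cdot z+L(x,a)\}.\tag{2}$$

**Notation.** Fix $q\in[2,\infty)$; the mean-square case is $q=2$. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R^d)$, and set

$$\lambda_q:=\frac{B^2}{2(q-1)},\qquad \varrho:=\frac1q\Big(1+\frac{B^2}{2\lambda}\Big),\qquad \Theta(\varrho):=\sqrt{1+8\varrho(\varrho-1)}\quad(\varrho\ge1).$$

Thus $\lambda>\lambda_q$ exactly when $\varrho<1$.

For $m\ge0$, let $L^q_m$ be the $L^q$ space of the measure $(1+|x|)^{-m}dx$, and let $W^{k,q}_m$ be the corresponding Sobolev space. Put $\mathcal W:=\bigcup_mW^{2,q}_m$. This class contains $W^{2,q}(\mathbb R^d)$ and every tanh network. Inequalities between functions hold almost everywhere.

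A *drift* is a Borel vector field $\beta$ with $|\beta|\le B$. We write

$$\mathcal A_\beta u:=\lambda u-\tfrac12\Delta u-\beta\cdot\nabla u.$$

If $\Phi(x,z)$ is Borel and $B$-Lipschitz in $z$, as $H$ is, then for $u,v\in\mathcal W$ there is a drift $\beta$, parallel to $\nabla(u-v)$, with

$$\Phi(\cdot,\nabla u)-\Phi(\cdot,\nabla v)=\beta\cdot\nabla(u-v).\tag{3}$$

## 4 Howard's Policy Improvement Algorithm

For a Borel policy $a:\mathbb R^d\to A$, let

$$\mathcal T[v,a]:=\lambda v-\tfrac12\Delta v-b(\cdot,a)\cdot\nabla v-L(\cdot,a).$$

Then $\mathcal T[v,a]\ge F[v]$, with equality where $a$ is greedy for $v$.

**Algorithm 1 (Howard).** Choose $a_0$. For $n=0,1,\dots$:

1. Solve $\mathcal T[v_n,a_n]=0$.
2. Choose a Borel maximizer $a_{n+1}(x)$ of $b(x,\cdot)\cdot\nabla v_n(x)+L(x,\cdot)$.

Under Assumption 1 the policies may be discontinuous and non-unique. All linear estimates must therefore be uniform over measurable drifts.

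## 5 Physics-Informed Howard Policy Iteration

**Algorithm 2 (PINN-PI).** Choose $\tilde a_0$. For $n=0,1,\dots$:

1. Train $\tilde v_n$ to make the average of $|\mathcal T[\tilde v_n,\tilde a_n]|^q$ small.
2. Choose a Borel policy $\tilde a_{n+1}$ that is approximately greedy for $\tilde v_n$.

We call any sequence of functions $\tilde v_n\in\mathcal W$ and Borel policies $\tilde a_n$ a *run*. Put $b_n:=b(\cdot,\tilde a_n)$ and $e_n:=\tilde v_n-V$, and let $\hat v_n$ be the true value of the policy $\tilde a_n$. Define

$$r_n:=\mathcal T[\tilde v_n,\tilde a_n],\qquad \eta_n:=\mathcal T[\tilde v_n,\tilde a_{n+1}]-F[\tilde v_n]\ge0,\qquad g_n:=\mathcal T[V,\tilde a_n]\ge0.$$

These are the training residual, the error of the greedy step, and the Hamiltonian gap of the policy. Kim et al. (2025) have $\eta_n=0$, and Algorithm 1 is the case $r_n=\eta_n=0$. By subtraction,

$$\mathcal A_{b_n}e_n=r_n-g_n,\qquad \mathcal A_{b_n}(\tilde v_n-\hat v_n)=r_n,\qquad \mathcal A_{b_n}(V-\hat v_n)=g_n.\tag{4}$$

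We begin with the stability of a single evaluation.

**Proposition 1** (One kernel for all drifts). *There are a constant $K$ and an even probability density $\omega$ with finite moments of all orders, both depending only on $(d,q,\lambda,B)$, such that*

$$u_+^q\le K^q\,\omega*(\mathcal A_\beta u)_+^q\tag{5}$$

*for every drift $\beta$ and every $u\in\mathcal W$. In particular, $\|u\|_q\le K\|\mathcal A_\beta u\|_q$. Moreover,*

$$K=\frac1{\lambda-\lambda_q}\quad\text{if }\lambda>\lambda_q,\qquad\quad K\le\frac{21d}{\lambda}\,\Theta(\varrho)^{d/q}\quad\text{if }\lambda\le\lambda_q.$$

*In the first case, $\omega$ is the density of $W_T$ for an independent exponential time $T$ of rate $\lambda-\lambda_q$.*

The proof is in Appendix A.1. Note that (5) contains a comparison principle: $\mathcal A_\beta u\le0$ implies $u\le0$.

**Proposition 2** (Comparison and solvability).

*(a) Let $\beta$ be a drift and $y\in W^{1,q}_m\cap W^{2,1}_{\rm loc}$. If $\mathcal A_\beta y\le0$ on $\{y>0\}$, then $y\le0$.*

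*(b) Let $\Phi$ be as in (3), with $\Phi(\cdot,0)\in L^q_m$. Then $\lambda u-\frac12\Delta u=\Phi(\cdot,\nabla u)$ has exactly one solution in $\mathcal W$. It satisfies $\|u\|_{W^{2,q}_m}\le C\|\Phi(\cdot,0)\|_{L^q_m}$, where $C=C(d,q,m,\lambda,B)$.*

Appendix A.2 gives the proof. It also identifies $V$ and $\hat v_n$ with the solutions in $\mathcal W$ of their equations.

Fix any $\varepsilon\in(0,1)$ and set

$$\kappa:=1-\frac{\varepsilon\lambda}{4(\lambda+B^2)}\in\big(\tfrac34,1\big).\tag{6}$$

Let $K_\varepsilon,\omega_\varepsilon$ be given by Proposition 1 for the discount $(1-\varepsilon)\lambda$ and the drift bound $(1+\varepsilon)B$. Define

$$\mathcal Mh:=(1-\varepsilon)\lambda h-\tfrac12\Delta h-(1+\varepsilon)B|\nabla h|,\qquad \mathcal S:=\{h\in\mathcal W:\ h\ge0,\ \mathcal Mh\ge0\}.$$

The set $\mathcal S$ is a convex cone containing the positive constants. For $h\in\mathcal S$ and every drift $\beta$,

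$$\mathcal A_\beta h\ge\mathcal Mh+\varepsilon(\lambda h+B|\nabla h|).\tag{7}$$

For $0\le f\in L^q_m$, let $\mathcal Rf\in\mathcal W$ solve $\mathcal M(\mathcal Rf)=f$. Propositions 1 and 2, applied with the modified parameters, together with (7) give

$$\mathcal Rf\in\mathcal S,\qquad \mathcal A_\beta\mathcal Rf\ge f\ \text{ for every drift }\beta,\qquad (\mathcal Rf)^q\le K_\varepsilon^q\,\omega_\varepsilon*f^q.\tag{8}$$

**Theorem 1** (Pointwise error propagation). *Let Assumption 1 hold and let $\lambda>0$. Every run satisfies*

$$\max\{|\tilde v_n-V|,\ V-\hat v_n\}\le\kappa^n\,\mathcal Rg_0+3\sum_{j=0}^n\kappa^{n-j}\,\mathcal R(|r_j|+\eta_j).$$

The proof rests on the following lemma, in which $E$ represents the current error and $w$ the improvement made in one step.

**Lemma 1** (Contraction relative to a supersolution). *Let $h\in\mathcal S$, let $E,w\in\mathcal W$, and let $\beta,\beta'$ be drifts. If*

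$$E\le h\qquad\text{and}\qquad\mathcal A_{\beta'}w\ge\max\{\mathcal A_\beta E,0\},$$

*then $E-w\le\kappa h$.*

The lemma is proved in Appendix A.3.

*Proof of Theorem 1.* Put $z_j:=\mathcal R(|r_j|+\eta_j)$. Define elements of $\mathcal S$ by

$$h_0:=\mathcal Rg_0+z_0,\qquad h_{n+1}:=\kappa h_n+z_n+z_{n+1}.$$

We claim that $V-\tilde v_n\le h_n$. For $n=0$, this follows from (4), (8) and comparison.

Assume the claim for $n$, and set

$$E:=V-\tilde v_n,\qquad w:=\tilde v_{n+1}-\tilde v_n+z_n+z_{n+1}.$$

By (2) and (3), $\mathcal A_\beta E=-F[\tilde v_n]$ for some drift $\beta$. Also,

$$\mathcal A_{b_{n+1}}(\tilde v_{n+1}-\tilde v_n)=r_{n+1}-F[\tilde v_n]-\eta_n.$$

Hence (8) and the inequality $F[\tilde v_n]\le r_n$ give

$$\mathcal A_{b_{n+1}}w\ge|r_n|-F[\tilde v_n]\ge\max\{\mathcal A_\beta E,0\}.$$

Lemma 1 yields $E-w\le\kappa h_n$, which is the claim for $n+1$.

By (4), (8) and comparison, $\tilde v_n-\hat v_n\le z_n$ and $\hat v_n\le V$. Thus $|\tilde v_n-V|$ and $V-\hat v_n$ are both at most

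$$h_n+z_n=\kappa^n\mathcal Rg_0+2z_n+(1+\kappa)\sum_{j<n}\kappa^{n-1-j}z_j.$$

Since $1+\kappa\le3\kappa$, the theorem follows. ∎

We now integrate this bound. Let $\mu$ be Lebesgue measure or a probability measure with a density, and put $\pi:=\mu*\omega_\varepsilon$. If $\mu$ is Lebesgue measure, so is $\pi$. Otherwise $\pi$ is a probability measure from which collocation points can be drawn. Set

$$p_j:=\big\||r_j|+\eta_j\big\|_{L^q(\pi)},\qquad p:=\sup_jp_j,\qquad \mathcal E_n:=\kappa^n\|g_0\|_{L^q(\pi)}+\sum_{j=0}^n\kappa^{n-j}p_j.$$

**Theorem 2** (Global error bound at every discount). *Let Assumption 1 hold and let $\lambda>0$. Every run satisfies*

$$\max\big\{\|\tilde v_n-V\|_{L^q(\mu)},\ \|V-\hat v_n\|_{L^q(\mu)}\big\}\le3K_\varepsilon\mathcal E_n\le3K_\varepsilon\Big(\kappa^n\|g_0\|_{L^q(\pi)}+\frac p{1-\kappa}\Big).\tag{9}$$

*If $\mu$ is Lebesgue measure, then also, with an absolute constant $C_0$,*

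$$\|g_n\|_q+B\|\nabla e_n\|_q+\|\Delta e_n\|_q\le C_0(1+B^2K_\varepsilon)\,\mathcal E_n.\tag{10}$$

For $q=2$ we have $\|D^2e_n\|_2=\|\Delta e_n\|_2$, so (9) and (10) give (1) in $H^2(\mathbb R^d)$.

The initial term is finite in the usual cases, because $g_0\le|H(\cdot,0)|+|L(\cdot,\tilde a_0)|+2B|\nabla V|$. For Lebesgue measure, Proposition 2(b) shows that it suffices to have $H(\cdot,0),L(\cdot,\tilde a_0)\in L^q$. This covers the decaying rewards of Kim et al. (2025). If $\mu$ is a probability measure with finite moments, no decay is needed, since $\nabla V$ has polynomial growth (Appendix A.2).

*Proof.* By (8) and Fubini's theorem, $\|\mathcal Rf\|_{L^q(\mu)}\le K_\varepsilon\|f\|_{L^q(\pi)}$. So (9) follows from Theorem 1.

For (10), assume $\mathcal E_n<\infty$. We have

$$0\le g_{j+1}=H(\cdot,\nabla V)-H(\cdot,\nabla\tilde v_j)+b_{j+1}\cdot\nabla e_j+\eta_j\le2B|\nabla e_j|+\eta_j.\tag{11}$$

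Induction using (4), (11) and Proposition 2(b) gives $g_j\in L^q$ and $e_j\in W^{2,q}$ for $j\le n$.

Let $G_t$ be the density of $W_t$. Apply the Cauchy–Schwarz inequality to each directional component of $\nabla G_t*f(x)=t^{-1}\mathbb E[W_tf(x+W_t)]$. Since $q\ge2$, this gives $|\nabla G_t*f|\le t^{-1/2}(G_t*|f|^q)^{1/q}$. For $u\in W^{2,q}$,

$$u=e^{-\lambda t}G_t*u+\int_0^te^{-\lambda s}G_s*\mathcal A_0u\,ds.$$

It follows that

$$\|\nabla u\|_q\le t^{-1/2}\|u\|_q+2t^{1/2}\|\mathcal A_0u\|_q.$$

Letting $t\to\infty$ in the identity gives $\lambda\|u\|_q\le\|\mathcal A_0u\|_q$, and hence $\|\Delta u\|_q\le4\|\mathcal A_0u\|_q$.

By (4), $\|\mathcal A_0e_j\|_q\le B\|\nabla e_j\|_q+p_j+\|g_j\|_q$. Taking $t^{1/2}=1/(10B)$ and rearranging, we get

$$B\|\nabla e_j\|_q\le\tfrac{25}2B^2\|e_j\|_q+\tfrac14\big(p_j+\|g_j\|_q\big).\tag{12}$$

Put $N:=300B^2K_\varepsilon+6$. Then (9), (11) and (12) imply

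$$\|g_{j+1}\|_q\le\tfrac12\|g_j\|_q+\tfrac N4\mathcal E_j.$$

Since $\|g_0\|_q\le\mathcal E_0$ and $\frac34\mathcal E_j\le\mathcal E_{j+1}$, induction gives $\|g_n\|_q\le N\mathcal E_n$. The other two terms in (10) are now controlled by (12) and the bound on $\Delta u$. ∎

We next ask how large the residual term must be. Take $\mu$ to be Lebesgue measure and fix $q,\lambda,B$. Let $\mathsf C_d$ be the least constant such that

$$\limsup_{n\to\infty}\|\tilde v_n-V\|_q\le\mathsf C_d\,p$$

for all $d$-dimensional problems satisfying Assumption 1 and all runs with $g_0\in L^q$.

**Theorem 3** (Sharp threshold). *There are $c,C>0$, depending only on $q,\lambda,B$, for which the following hold. The upper bounds hold for all $d$, and the lower bounds for all large $d$.*

*(i) If $\lambda>\lambda_q$, then*
$$\frac1{\lambda-\lambda_q+Cd^{-1/2}}\le\mathsf C_d\le\frac{192(\lambda+B^2)}{(\lambda-\lambda_q)^2}.$$

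*(ii) If $\lambda=\lambda_q$, then $c\sqrt d\le\mathsf C_d\le Cd^2$.*

*(iii) If $\lambda<\lambda_q$, then*
$$c\,\big(\varrho\,e^{1/\varrho-1}\big)^{d/q}\le\mathsf C_d\le Cd^2\,\Theta(\varrho)^{d/q}.$$

In (iii), both bases exceed $1$ and lie between $\varrho/e$ and $\sqrt8\,\varrho$. Thus the $L^q$ loss gives a dimension-free guarantee exactly when $q>1+B^2/(2\lambda)$.

*Proof of the upper bounds.* By (6) and (9),

$$\mathsf C_d\le\frac{12(\lambda+B^2)}{\varepsilon\lambda}K_\varepsilon.$$

In case (i), take $\varepsilon=(\lambda-\lambda_q)/(8\lambda)$. Then

$$(1-\varepsilon)\lambda-(1+\varepsilon)^2\lambda_q\ge\lambda-\lambda_q-4\varepsilon\lambda=\tfrac12(\lambda-\lambda_q).$$

So $K_\varepsilon\le2/(\lambda-\lambda_q)$, as required. With this choice, all constants in (9) and (10) are independent of $d$.

In cases (ii) and (iii), take $\varepsilon=1/(8d)$. The modified parameters replace $\varrho$ by some $\varrho'\in[\varrho,e^{4\varepsilon}\varrho]$. On $[1,\infty)$,

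$$\frac{d\log\Theta}{d\log\varrho}=\frac{4\varrho(2\varrho-1)}{1+8\varrho(\varrho-1)}\le4.$$

Hence $\Theta(\varrho')^{d/q}\le e\,\Theta(\varrho)^{d/q}$, and Proposition 1 gives the claim. ∎

The lower bounds are proved in Section 6. Before that, we restore the Lipschitz property of the greedy map on which (1) is based. Let $a^*$ be a Borel maximizer in (2) at $z=\nabla V$. Suppose that every maximizer $a$ at any point $(x,z)$ satisfies

$$|b(x,a)-b(x,a^*(x))|\le\theta\,|z-\nabla V(x)|.\tag{13}$$

This holds, for example, if $A$ is convex, $b$ is affine in $a$ with bounded Jacobian, and $L$ is uniformly strongly concave in $a$.

**Theorem 4** (Leading constant). *Assume Assumption 1 and (13), and let $\lambda>0$. Let $\mu$ be Lebesgue measure, let $g_0\in L^q$, and let $\eta_n=0$ for all $n$. With $\alpha:=\min\{1,q/d\}$ and $K$ from Proposition 1,*

$$\|\tilde v_n-V\|_q\le Kp_n+C\big(p^{1+\alpha}+e^{-c(1+\alpha)^n}\big).$$

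*The same bound without the term $Kp_n$ holds for $\|V-\hat v_n\|_q$. The constants $c,C>0$ depend only on $d,q,\lambda,B,\theta$ and $\|g_0\|_q$.*

*Proof.* Since $\tilde a_{n+1}$ is greedy for $\tilde v_n$,

$$0\le g_{n+1}\le\big(b_{n+1}-b(\cdot,a^*)\big)\cdot\nabla e_n\le\min\{2B|\nabla e_n|,\ \theta|\nabla e_n|^2\}\le C|\nabla e_n|^{1+\alpha}.$$

The embedding $W^{1,q}\subset L^{q(1+\alpha)}$, together with (4) and Proposition 2(b), gives

$$\|g_{n+1}\|_q\le C_1\max\{p,\|g_n\|_q\}^{1+\alpha}$$

for some $C_1\ge1$. Put $y_n:=C_1^{1/\alpha}\|g_n\|_q$ and $\bar p:=C_1^{1/\alpha}p$. Using also (10) with $\varepsilon=\frac12$, we obtain, for some $C_2\ge1$,

$$y_{n+1}\le\max\{\bar p,y_n\}^{1+\alpha},\qquad y_n\le C_2(\bar p+\kappa^n).$$

If $\bar p\ge1/(4C_2)$, the second inequality gives $y_n\le C\bar p^{1+\alpha}$. Otherwise fix $n_0$ with $C_2\kappa^{n_0}\le\frac14$. Then $y_n\le2C_2$ for all $n$, and $y_{n_0}\le\frac12$. By induction,

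$$y_n\le\max\big\{\bar p^{1+\alpha},\ 2^{-(1+\alpha)^{n-n_0}}\big\}\qquad(n\ge n_0).$$

In both cases, $\|g_n\|_q\le C(p^{1+\alpha}+e^{-c(1+\alpha)^n})$. Now apply Proposition 1 to (4). ∎

## 6 Worst-Case Examples

### 6.1 Proof of the lower bounds in Theorem 3

Take $A=\{a\in\mathbb R^d:|a|\le B\}$, $b(x,a)=a$ and $L=0$. Then $V=0$ and $g_0=0$. For $0\le f\in L^q$, let $u_f\in W^{2,q}$ solve

$$\lambda u_f-\tfrac12\Delta u_f-B|\nabla u_f|=f.$$

Put $a_f:=B\nabla u_f/|\nabla u_f|$, with $a_f=0$ where the gradient vanishes. The constant sequence $(\tilde v_n,\tilde a_n)=(u_f,a_f)$ is a run with $r_n=f$ and $\eta_n=0$. Therefore

$$\mathsf C_d\ge k_d:=\sup_{f\ge0,\ f\ne0}\frac{\|u_f\|_q}{\|f\|_q}.$$

Let $d>2q$ and $\gamma>0$, and put $\psi(x):=e^{-\gamma|x|}\in W^{2,q}$. Take

$$f:=\big(\lambda\psi-\tfrac12\Delta\psi-B|\nabla\psi|\big)_+=\Big(\lambda-\frac{\gamma^2}2-B\gamma+\frac{\gamma(d-1)}{2|x|}\Big)_+\psi.$$

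By (3) and comparison, $u_f\ge\psi$. Under the probability density $\psi^q/\|\psi\|_q^q$, the variable $Y:=q\gamma|x|$ has the Gamma$(d,1)$ law. Hence

$$\frac1{k_d}\le\Big\|\Big(\lambda-\frac{\gamma^2}2-B\gamma+\frac{q\gamma^2}2\,\frac{d-1}Y\Big)_+\Big\|_{L^q(\mathbb P)}.\tag{14}$$

For (i) and (ii), choose $\gamma=B/(q-1)$. The expression in parentheses becomes

$$\lambda-\lambda_q+\frac{q\gamma^2}2\,\frac{d-1-Y}{Y}.$$

In $L^{2q}(\mathbb P)$, the norm of $d-1-Y$ is $O(\sqrt d)$ and that of $1/Y$ is $O(1/d)$. Hölder's inequality gives $1/k_d\le\lambda-\lambda_q+Cd^{-1/2}$.

For (iii), choose $\gamma=2\lambda/B$. The expression becomes $\frac{q\gamma^2}2\big(\frac{d-1}Y-\varrho\big)$. It is positive only if $Y<d/\varrho$, and here $\varrho>1$. Thus

$$\mathbb E\Big(\frac{d-1}Y-\varrho\Big)_+^q\le d^q\,\mathbb E\big[Y^{-q}e^{(\varrho-1)(d/\varrho-Y)}\big]=\frac{d^q\,\Gamma(d-q)}{\Gamma(d)}\,\varrho^{q}\,\big(\varrho\,e^{1/\varrho-1}\big)^{-d}.$$

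The fraction on the right tends to $1$ as $d\to\infty$. Substituting in (14) completes the proof. ∎

### 6.2 Consequences

**No fixed collocation law avoids the growth.** Let $\mu,\pi$ be any two probability measures with densities. Given $0<k<k_d$, choose $f$ with $\|u_f\|_q>k\|f\|_q$. By Fubini's theorem,

$$\int\Big(\|u_f(\cdot-y)\|^q_{L^q(\mu)}-k^q\|f(\cdot-y)\|^q_{L^q(\pi)}\Big)dy=\|u_f\|_q^q-k^q\|f\|_q^q>0.$$

The problem is translation invariant. So some translated run has $L^q(\mu)$ error greater than $k$ times its $L^q(\pi)$ residual.

**The policy loss has the same threshold.** The map $f\mapsto u_f$ is Lipschitz on $L^q$ by (3) and Proposition 1. We may therefore restrict to bounded $f$ in the definition of $k_d$. Change the reward to $L(x,a)=-f(x)$. The same run now has $r_n=2f$ and $\hat v_n=-u_f$, and $g_0\in L^q$. Comparison with the control $a=0$ gives $-\mathcal A_0^{-1}f\le V\le0$. Thus

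$$\|V-\hat v_n\|_q\ge\|u_f\|_q-\|f\|_q/\lambda.$$

The best constant for the policy loss is at least $(k_d-1/\lambda)/2$, and by (9) it obeys the upper bounds of Theorem 3.

**The coefficient in Theorem 4 is optimal above the threshold.** The uncontrolled problem with drift $a_f$ and $L=0$ satisfies (13). It has the runs $\tilde v_n=tu_f$, with residual $tf$. Letting $n\to\infty$ and then $t\downarrow0$ shows that the coefficient of $p_n$ must be at least $k_d$. For $\lambda>\lambda_q$, we have $k_d\to1/(\lambda-\lambda_q)=K$ as $d\to\infty$.

## 7 Discussion

A large discount is not needed for the mean-square residual to control physics-informed policy iteration. The size of the discount decides whether that control is uniform in the dimension. At a given discount, any loss exponent $q\ge2$ with $q>1+B^2/(2\lambda)$ restores uniformity. These statements hold $B$ fixed as $d$ grows.

Our proofs do not use the energy estimate in Proposition 1 of Kim et al. (2025). Its proof bounds the divergence of $x\mapsto b(x,a_n(x))$ by that of $b(\cdot,a)$ at fixed $a$, which is not valid for general policies. The dynamics of Section 6.1 with $q=2$, $B=4$ and $\lambda=3$ meet that paper's conditions on the drift and discount, yet the evaluation constant grows exponentially in $d$.

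As in (1), our residual norms are integrals. We do not bound the error of estimating them from finitely many points, and we do not analyze the optimizer. The exact exponential base below the threshold and the exact power of $d$ at the threshold are not determined here.

## A Appendix

### A.1 Proof of Proposition 1

First let $u\in C_c^\infty$, and put $f:=(\mathcal A_\beta u)_+$. Fix $x$, and let $M_t$ be the stochastic exponential of $\int_0^t\beta(x+W_s)\cdot dW_s$. Itô's formula for $e^{-\lambda t}M_tu(x+W_t)$ gives

$$u(x)\le\int_0^\infty e^{-\lambda t}\,\mathbb E[M_tf(x+W_t)]\,dt.$$

Recall that $G_t$ is the density of $W_t$. We will find an exponentially decaying function $c(t)$ and a function $v(t)>0$ of linear growth, depending only on $(d,q,\lambda,B)$, such that

$$e^{-\lambda t}\,\mathbb E[M_tf(x+W_t)]\le c(t)\,\big(G_{v(t)}*f^q(x)\big)^{1/q}.\tag{15}$$

Jensen's inequality then gives (5) with

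$$K:=\int_0^\infty c(t)\,dt,\qquad\omega:=\frac1K\int_0^\infty c(t)\,G_{v(t)}\,dt.$$

Since $\omega$ has all moments, convolution with $\omega$ is bounded on $L^1((1+|x|)^{-m}dx)$. Both sides of (5) are therefore continuous maps from $W^{2,q}_m$ to that space, and (5) extends by density. Adding (5) for $u$ and $-u$ and integrating gives $\|u\|_q\le K\|\mathcal A_\beta u\|_q$.

It remains to prove (15). For $\ell>1$, let $\ell'$ be the conjugate exponent and put $\lambda_\ell:=B^2/(2(\ell-1))$. Since $|\beta|\le B$,

$$\mathbb E\big[(M_t/M_T)^{\ell'}\mid\mathcal F_T\big]^{1/\ell'}\le e^{\lambda_\ell(t-T)}\qquad(0\le T\le t).\tag{16}$$

By Hölder's inequality with $\ell=q$, (15) holds with

$$c(t)=e^{(\lambda_q-\lambda)t},\qquad v(t)=t.\tag{17}$$

This settles the case $\lambda>\lambda_q$.

Now let $\varrho\ge1$, and set

$$k:=2\varrho,\qquad D:=\frac d{2q},\qquad Q:=\Theta(\varrho)^2,\qquad s:=\frac{4\varrho(D+1)}{Q\lambda}.$$

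Since $B^2/2=\lambda(q\varrho-1)$, we have $\lambda_{kq}\le\lambda/2$ and $0\le\lambda_q-\lambda\le2\lambda(\varrho-1)$.

Keep (17) for $t\le s$. For $t=T+s$, apply Hölder's inequality and (16) twice: first with exponent $q$ on $[T,T+s]$, then with exponent $kq$ on $[0,T]$. This gives

$$\mathbb E[M_tf(x+W_t)]\le e^{\lambda_qs+\lambda T/2}\,\big\|G_s*f^q(x+W_T)\big\|_{L^k(\mathbb P)}^{1/q}.$$

A Gaussian integral shows that

$$\|G_s(y+W_T)\|_{L^k(\mathbb P)}=(1+kT/s)^{\frac d2(1-\frac1k)}\,G_{s+kT}(y).$$

By Minkowski's integral inequality, (15) therefore holds with

$$c(s+T)=e^{(\lambda_q-\lambda)s-\lambda T/2}(1+kT/s)^D,\qquad v(s+T)=s+kT.$$

To estimate $K$, note that $(\lambda_q-\lambda)s\le(D+1)(1-1/Q)$. The inequality $\log y\le\log Q+y/Q-1$ gives

$$D\log(1+kT/s)\le D\log Q-D(1-1/Q)+\frac{D\lambda T}{2(D+1)}.$$

Hence

$$c(s+T)\le e\,Q^D\exp\Big(-\frac{\lambda T}{2(D+1)}\Big).$$

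The function $c$ is nondecreasing on $[0,s]$, and $s\le4(D+1)/\lambda$ because $Q\ge\varrho$. Thus

$$K\le\frac{6e(D+1)}\lambda\,Q^D\le\frac{21d}\lambda\,\Theta(\varrho)^{d/q}.\qquad∎$$

### A.2 Proof of Proposition 2

(a) Kato's inequality states that $\Delta y_+\ge\mathbf 1_{\{y>0\}}\Delta y$ in distributions whenever $y,\Delta y\in L^1_{\rm loc}$. Hence $\mathcal A_\beta y_+\le0$ in distributions. Let $\zeta_\delta$ be a standard nonnegative mollifier, and put $y_\delta:=\zeta_\delta*y_+\in W^{2,q}_m$. Then

$$\mathcal A_\beta y_\delta\le\zeta_\delta*(\beta\cdot\nabla y_+)-\beta\cdot\nabla y_\delta.$$

The right side tends to $0$ in $L^q_m$ as $\delta\to0$. By (5), $y_\delta\to0$ in $L^q_m$, so $y_+=0$.

(b) Let $U_r(x)$ be the ball of radius $r$ about $x$. The interior estimate of Gilbarg & Trudinger (2001, Theorem 9.11) gives

$$\|u\|_{W^{2,q}(U_1(x))}\le C(d,q,\lambda,B)\big(\|\mathcal A_\beta u\|_{L^q(U_2(x))}+\|u\|_{L^q(U_2(x))}\big).$$

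Raise this to the power $q$, integrate against $(1+|x|)^{-m}dx$, and use (5) for $\pm u$. Uniformly over drifts, we obtain

$$\|u\|_{W^{2,q}_m}\le C\|\mathcal A_\beta u\|_{L^q_m}.\tag{18}$$

For $t\in[0,1]$, define $F_t:W^{2,q}_m\to L^q_m$ by $F_tu:=\mathcal A_0u-t\Phi(\cdot,\nabla u)$. By (3) and (18),

$$\|u-v\|_{W^{2,q}_m}\le C\|F_tu-F_tv\|_{L^q_m}.$$

The range of $F_0$ is closed, and it contains $C_c^\infty$ by the Fourier transform. So $F_0$ is onto. Suppose $F_t$ is onto and $|t'-t|CB<1$. For each $f\in L^q_m$, the map

$$u\mapsto F_t^{-1}\big(f+(t'-t)\Phi(\cdot,\nabla u)\big)$$

is then a contraction, so $F_{t'}$ is onto. After finitely many steps, $F_1$ is onto. This proves existence, and taking $v=0$ gives the stated bound. Uniqueness in $\mathcal W$ follows from (3) and (5). ∎

**Identification of the value functions.** Apply (b) to $\Phi=H$ with an exponent larger than both $d$ and $q$, which (A3) permits. By Hölder's inequality, the solution also belongs to $\mathcal W$. By Sobolev embedding it is $C^1$, and both it and its gradient have polynomial growth. Itô's formula holds for $W^{2,\ell}_{\rm loc}$ functions, $\ell>d$, along processes with bounded drift and identity diffusion (Krylov, 1980, §2.10). It shows that the solution dominates the reward of every control, with equality for a Borel greedy feedback. Such a feedback exists by measurable selection, and its state equation has a weak solution by Girsanov's theorem. The solution is therefore $V$. The same argument with a fixed policy identifies $\hat v_n$.

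### A.3 Proof of Lemma 1

Since $h+\delta\in\mathcal S$, we may assume $h\ge\delta>0$ and let $\delta\downarrow0$ at the end. By comparison, $w\ge0$.

Put $\tau:=1-\kappa$. Choose a nondecreasing $\phi\in C^2([0,\infty))$ that is constant for large arguments and satisfies

$$\phi(t)=1+2\tau\log\frac{t+\tau}{2\tau}\qquad(0\le t\le\tau).$$

Then $\phi(\tau)=1$, and on $[0,\tau]$,

$$\phi'\ge1,\qquad t\phi'\le\tau,\qquad\phi''=-\frac{(\phi')^2}{2\tau},\qquad\phi-t\phi'\ge\phi(0)\ge1-2\tau.\tag{19}$$

Set $t:=w/h$ and $Z:=h\phi(t)$. The map $(w,h)\mapsto h\phi(w/h)$ has bounded first and second derivatives on $\{w\ge0,\ h\ge\delta\}$. Since $q\ge2$, it follows that $Z\in W^{1,q}_m\cap W^{2,1}_{\rm loc}$ for some $m$. The chain rule gives

$$\mathcal A_\beta Z=(\phi-t\phi')\,\mathcal A_\beta h+\phi'\,\mathcal A_\beta w-\tfrac12h\phi''|\nabla t|^2.$$

Since $\nabla w=t\nabla h+h\nabla t$ and $|\beta-\beta'|\le2B$,

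$$\mathcal A_\beta w\ge\mathcal A_{\beta'}w-2B\big(t|\nabla h|+h|\nabla t|\big).$$

Write $\xi:=\phi'|\nabla t|$. On $\{t<\tau\}$, (7), (19) and $\mathcal A_{\beta'}w\ge0$ yield

$$\begin{aligned}
\mathcal A_\beta Z&\ge\mathcal A_{\beta'}w+(1-2\tau)\varepsilon\big(\lambda h+B|\nabla h|\big)-2\tau B|\nabla h|+h\Big(\frac{\xi^2}{4\tau}-2B\xi\Big)\\
&\ge\mathcal A_{\beta'}w+\big[(1-2\tau)\varepsilon-2\tau\big]B|\nabla h|+\big[(1-2\tau)\varepsilon\lambda-4\tau B^2\big]h.
\end{aligned}$$

By (6),

$$(1-2\tau)\varepsilon\ge\varepsilon-2\tau=2\tau+\frac{4\tau B^2}\lambda,$$

so both square brackets are nonnegative. Hence $\mathcal A_\beta Z\ge\mathcal A_\beta E$ on $\{t<\tau\}$. On $\{t\ge\tau\}$ we have $Z\ge h\ge E$. Proposition 2(a), applied to $E-Z$, now gives $E\le Z$.

Where $t\ge\tau$, we have $E-w\le h-\tau h=\kappa h$. Where $t<\tau$, the inequality $\phi'\ge1$ gives

$$E-w\le h\big(\phi(t)-t\big)\le h\big(\phi(\tau)-\tau\big)=\kappa h.\qquad∎$$
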